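# The Real-Time Cost of Tree-Based Extremum Monte Carlo Filters: Sharp Exponents at High Sampling Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremum Monte Carlo filters regress simulated states on simulated observations. Because the regressions are run in advance, it has been suggested that their accuracy can be raised at little real-time cost. We determine this cost, measured by the number of trees, for filters that are sums of axis-aligned trees in the raw observations. Such filters are produced by gradient boosting and random forests. The model is a signal observed in Gaussian white noise at $n$ time points of a fixed interval, and the signal and target have finite moments of all orders. Suppose that the number of draws $N$ diverges with $\log N=n^{o(1)}$. As $n\to\infty$, the smallest error attainable with $n^\beta$ trees converges to the error of the best polynomial filter of degree $\lfloor\beta\rfloor$. If the signal and target are bounded and the optimal filter is not constant, the best polynomial filter of degree $K$ has error $\exp(-\Theta(\sqrt K))$. For small fixed $\epsilon$ and large $n$, an error of $\epsilon$ then requires $n^{\Theta(\log^2(1/\epsilon))}$ trees, whereas $O(\epsilon^{-2})$ particles suffice at every frequency.

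*Keywords:* Gradient boosting, Nonlinear filtering, Polynomial filters, Real-time filtering, Wiener chaos.

## 1 Introduction

A filter that runs in real time must finish each update before the next observation arrives. The extremum Monte Carlo (XMC) method of Blasques, Koopman, and Moussa (2023) is designed for this task. It simulates $N$ paths from a state space model (SSM) and regresses the state on a window of observations. The only on-line work is to evaluate the fitted function. The authors prove stability and give conditions for convergence to an optimal filter. In their Section 4.2 they argue that XMC filters escape the trade-off between on-line speed and accuracy that particle filters face. Their evidence is an experiment with gradient boosting (GB; Friedman, 2001), in which a larger $N$ improves accuracy and leaves the on-line runtime almost unchanged.

This paper establishes how far that conclusion extends. A GB filter, like a random forest (RF; Breiman, 2001) filter, is a sum of trees, and each tree is traversed at each update. We ask how many trees are needed when a fixed continuous-time model is sampled at a high frequency $n$.

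The answer is governed by the error $d_K$ of the best polynomial filter of degree $K$. For a signal in Gaussian white noise, under a moment condition, and with $N\to\infty$ and $\log N=n^{o(1)}$, we show that

$$
\text{smallest error with } n^\beta \text{ trees}\;\longrightarrow\; d_{\lfloor\beta\rfloor}\qquad\text{as } n\to\infty. \tag{1}
$$

With $n^{1.99}$ trees, for example, a GB filter is asymptotically no better than the best linear filter. For bounded models whose optimal filter is not constant, we also show that $\log(1/d_K)$ has exact order $\sqrt K$. No fixed power of $n$ therefore suffices for all levels of accuracy. A drift that switches between two regimes is already an example.

A staircase like (1) is known for random features and kernel methods (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021). There the features are chosen independently of the target, while our trees may be tailored to it. Tan, Agarwal, and Yu (2022) give lower bounds for single honest trees. Nakayama (2026) shows that forests fail on dense weak signals when they inspect too few coordinates. Such a count cannot force more than $n$ trees, since $n$ trees can inspect every observation.

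The closest technical results bound the Fourier weight of a bounded decision tree (O'Donnell & Servedio, 2007; Tal, 2020; Sherstov, Storozhenko, & Wu, 2021). Applied term by term to a sum of $B$ trees, they lose a factor $B$ times the largest leaf value. Even with bounded leaves, this yields only half of the exponent in (1). Our Lemma 1 replaces that factor by $\sqrt B$ times the norm of the sum, and so allows arbitrary cancellation between trees.

Polynomial filters were studied by Ocone (1983). For a single Gaussian observation and a class of input densities, Alghamdi and Calmon (2021) prove that their error decays faster than any power of $K$. The link between root-exponential rates and complex singularities of Hermite series goes back to Hille (1940). Our Theorem 2 gives matching upper and lower orders for a whole observation path.

Section 2 defines the model and the filters. Section 3 contains the main results, Section 4 discusses extensions and limitations, and Section 5 concludes. The proofs are collected in the appendix.

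## 2 Filtering at high frequency

### 2.1 The model

Let $X$ be a continuous-time Markov process. The signal is a scalar function $h_s=m(X_s)$, and the target $x$ is a scalar function of $X_1$. Let

$$
Y_s=\int_0^s h_u\,du+w_s,\qquad 0\le s\le 1,
$$

where $w$ is a standard Brownian motion independent of $X$. At frequency $n$ the observations are the scaled increments $y_t=\sqrt n\,(Y_{t/n}-Y_{(t-1)/n})$. Thus

$$
y_t=a_t+\varepsilon_t,\qquad a_t=\sqrt n\int_{(t-1)/n}^{t/n}h_u\,du,\qquad \varepsilon_t\sim \text{IID } \mathrm N(0,1), \tag{2}
$$

for $t=1,\dots,n$. This is an SSM with state $(X_{t/n},a_t)$. We write $|h|^2=\int_0^1h_s^2\,ds$ and $a=(a_1,\dots,a_n)'$, so that the Euclidean norm satisfies $|a|\le|h|$.

**Assumption 1** (Moments). *The variables $x$ and $|h|$ have finite moments of all orders.*

The proofs use only the joint law of $(x,h)$ and its independence from $w$. Under squared error loss, the optimal filter at the final time and its continuous-time counterpart are

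$$
x_n^*=\mathbb E[x\mid y_{1:n}],\qquad x^*=\mathbb E[x\mid Y_s,\ 0\le s\le1].
$$

The *error* of a filter $\widehat x_n$ is $\|x_n^*-\widehat x_n\|_2$, with the expectation taken over both the draws and the observations.

### 2.2 Tree-based and polynomial filters

**Definition 1** (Tree-based filter). A *tree with at most $N$ leaves* is a function that is constant on each cell of a partition of $\mathbb R^n$ into at most $N$ Borel product sets $A_1\times\dots\times A_n$. Let $\mathbb F_{B,N}$ be the set of sums of at most $B$ such trees. A *$(B,N)$-filter* is an estimate $\widehat x_n=\widehat f(y_{1:n})$, where $\widehat f$ is a random element of $\mathbb F_{B,N}$ that is independent of the actual data.

An XMC filter fitted by GB or RF with $B$ trees and $N$ draws is a $(B,N)$-filter, because each leaf contains a training case. This holds for any window size, splitting rule, learning rate and tuning procedure.

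**Definition 2** (Polynomial filter). Let $\mathcal P_K$ be the set of polynomials of degree at most $K$ in finitely many of the values $Y_s$. The error of the best polynomial filter of degree $K$ is

$$
d_K=\inf_{g\in\mathcal P_K}\|x^*-g\|_2 .
$$

Thus $d_0$ is the limiting error of the unconditional mean, and $d_1$ is that of the best linear filter with an intercept. In a linear Gaussian model, $d_1=0$.

**Example** (Regime switching). *Let $X$ be a stationary chain on $\{-1,1\}$ that switches at rate $\lambda>0$. Let $h_s=\mu X_s$ with $\mu\ne0$, and let $x=X_1$. Then $x^*$ is the filter of Wonham (1964). It is not constant, since $\operatorname{Cov}(x^*,Y_1)=\mu\int_0^1e^{-2\lambda(1-s)}ds\ne0$.*

## 3 Size and accuracy

The first result shows that tree-based filters improve on polynomials of degree $K$ only when the number of trees approaches $n^{K+1}$.

**Theorem 1** (Reduction to polynomial filters). *Let Assumption 1 hold and fix an integer $K\ge0$.*

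*(a) Let $\widehat x_n$ be $(B_n,N_n)$-filters with*

$$
B_n\left(\frac{\log^2(nN_n)\,\log n}{n}\right)^{K+1}\to0 . \tag{3}
$$

*Then $\liminf_{n\to\infty}\|x_n^*-\widehat x_n\|_2\ge d_K$.*

*(b) For each $\delta>0$ there is a number $N$, independent of $n$, such that least squares on $N$ draws over a suitable subset of $\mathbb F_{n^K,N}$ gives XMC filters with $\limsup_{n\to\infty}\|x_n^*-\widehat x_n\|_2\le d_K+\delta$.*

*Proof.* See Appendix A.3. □

Since $\mathbb F_{B,N}$ increases in both indices, the two parts give (1).

**Corollary 1** (Exact trade-off). *Let Assumption 1 hold. Suppose that $N_n\to\infty$ and $\log N_n=O(n^\gamma)$ for every $\gamma>0$. For each $\beta\ge0$, the infimum of the error over all $(\lfloor n^\beta\rfloor,N_n)$-filters converges to $d_{\lfloor\beta\rfloor}$.*

To express the cost in terms of accuracy, we need the rate at which $d_K$ decreases.

**Theorem 2** (Accuracy of polynomial filters). *Suppose that $x$ and $|h|$ are bounded and that $x^*$ is not almost surely constant. There are constants $c,C>0$, depending on the model, such that*

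$$
c\,e^{-C\sqrt K}\le d_K\le C\,e^{-c\sqrt K}\qquad\text{for all } K\ge0 .
$$

*Proof.* See Appendix A.4. □

**Corollary 2** (Real-time cost). *Let the assumptions of Theorem 2 hold. Suppose that $N_n\to\infty$ and $N_n\le\exp(n^\gamma)$ for some $\gamma\in(0,1/2)$. Let $B_n(\epsilon)$ be the smallest $B$ for which some $(B,N_n)$-filter has error at most $\epsilon$. There are constants $c,C,\epsilon_0>0$, depending on the model and on $\gamma$, such that for each $\epsilon\in(0,\epsilon_0)$ and all sufficiently large $n$,*

$$
n^{c\log^2(1/\epsilon)}\le B_n(\epsilon)\le n^{C\log^2(1/\epsilon)}. \tag{4}
$$

*The bootstrap particle filter without resampling has error at most $\epsilon$ for every $n$ when it uses $\lceil C\epsilon^{-2}\rceil$ particles.*

*Proof.* See Appendix A.5. □

The particle filter makes one transition and one weight update per particle at each observation, so its number of steps per update does not grow with $n$. The number of trees does grow, even when $\exp(n^{0.49})$ draws are available off-line.

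Theorem 1(a) rests on the following finite-sample inequality. For $S\subseteq\{1,\dots,n\}$, write $y^S=\prod_{t\in S}y_t$.

**Lemma 1** (Interactions in a sum of trees). *Let $n\ge2$, $k\ge1$ and $y\sim\mathrm N(0,I_n)$. Every $f\in\mathbb F_{B,N}$ satisfies*

$$
\sum_{|S|=k}\big|\mathbb E[f(y)\,y^S]\big|\le C_k\sqrt B\,\log^k(nN)\,(\log n)^{k/2}\,\|f\|_2 ,
$$

*where $C_k$ depends only on $k$.*

*Proof.* See Appendix A.2. □

A component of degree $k$ in the limit filter spreads over about $n^k$ interactions, each of size about $n^{-k/2}$. To reproduce it, the left-hand side must have order $n^{k/2}$. Lemma 1 shows that this takes nearly $n^k$ trees.

## 4 Filter properties: extensions and discussion

### 4.1 Steady state filtering

A steady state XMC filter is applied after a long history has accumulated. Extend the model to $s\in(-\infty,1]$, with $Y_0=0$, and let $\mathcal Y_0=\sigma(Y_s,\ s\le0)$. The norm $|h|$ still refers to $[0,1]$.

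**Proposition 1** (Arbitrary windows). *Suppose that $x$ and $|h|$ are bounded and that $\mathbb E[x\mid Y_s,\ s\le1]$ differs from $\mathbb E[x\mid\mathcal Y_0]$ with positive probability. Let $N_n$ be as in Corollary 2. Allow the trees to split on any finite set of observations $y_t$ with $t\le n$, and measure the error against $\mathbb E[x\mid y_t,\ t\le n]$. Then the lower bound in (4) holds, with possibly different constants.*

*Proof.* See Appendix A.6. □

The regime-switching example meets this condition, because

$$
\operatorname{Cov}(x,Y_1\mid\mathcal Y_0)=\mu\int_0^1e^{-2\lambda(1-s)}\operatorname{Var}(X_s\mid\mathcal Y_0)\,ds
$$

and $\operatorname{Var}(X_s\mid\mathcal Y_0)\ge1-e^{-4\lambda s}$.

### 4.2 The number of draws

Some restriction on $N$ is necessary. Each filter constructed for Theorem 1(b) is also a single tree with $e^{O(n)}$ leaves. When the leaf values are controlled, a lower bound holds almost up to this size.

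**Proposition 2** (Controlled leaf values). *Let Assumption 1 hold. Let $\widehat x_n=\sum_bT_b(y_{1:n})$ be $(B_n,N_n)$-filters with $N_n\le\exp(n^\gamma)$ for some $\gamma\in(0,1)$. Suppose that $\sum_b\sup|T_b|\le Cn^\beta$ almost surely, for constants $C$ and $\beta\ge0$. If $(K+1)(1-\gamma)>2\beta$, then $\liminf_n\|x_n^*-\widehat x_n\|_2\ge d_K$.*

*Proof.* See Appendix A.7. □

By Theorem 2, the lower bound in (4) therefore extends to every $\gamma<1$ if the leaf values are bounded by a fixed power of $n$. For an RF filter with a bounded target we may take $\beta=K=0$. With at most $\exp(n^\gamma)$ draws, such a filter is asymptotically no better than the unconditional mean, however many trees it averages.

### 4.3 Scope of the results

The results let $n$ diverge with $\epsilon$ fixed, so they do not conflict with good performance on a given short window. The upper bound is attained by a specific least squares ensemble. We do not claim that greedy boosting attains it.

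The lower bounds concern sums of axis-aligned trees in the individual observations, and they bound runtime when the trees are evaluated one by one. They do not cover aggregated covariates, nonlinear output links or neural networks. Indeed, the filter in Theorem 1(b) is a polynomial in a fixed number of partial sums and is cheap to evaluate in that form. This suggests supplying such sums as covariates when the sampling frequency is high.

## 5 Conclusion

For signals in Gaussian white noise, tree-based XMC filters face a trade-off between real-time speed and accuracy. Under Assumption 1, with $N\to\infty$ and $\log N=n^{o(1)}$, a budget of $n^\beta$ trees is asymptotically worth exactly a polynomial filter of degree $\lfloor\beta\rfloor$. In bounded models with a non-constant optimal filter, the exponent needed for a small error $\epsilon$ has order $\log^2(1/\epsilon)$. The exact exponent when $\log N$ grows as a positive power of $n$ remains open.

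## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., & Stuart, A. M. (2017). Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, *32*(3), 405–431.

Alghamdi, W., & Calmon, F. P. (2021). Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970.

Blasques, F., Koopman, S. J., & Moussa, K. (2023). *Extremum Monte Carlo filters: Real-time signal extraction via simulation and regression*. Tinbergen Institute Discussion Paper 2023-016/III, December revision.

Breiman, L. (2001). Random forests. *Machine Learning*, *45*(1), 5–32.

Friedman, J. H. (2001). Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, *29*(5), 1189–1232.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, *49*(2), 1029–1054.

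Hille, E. (1940). Contributions to the theory of Hermitian series II. The representation problem. *Transactions of the American Mathematical Society*, *47*, 80–94.

Levin, B. Ya. (1996). *Lectures on entire functions*. American Mathematical Society.

Nakayama, Y. (2026). Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings. arXiv:2612.41815.

Nualart, D. (2006). *The Malliavin calculus and related topics* (2nd ed.). Springer.

Ocone, D. (1983). Multiple integral expansions for nonlinear filtering. *Stochastics*, *10*(1), 1–30.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

O'Donnell, R., & Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, *37*(3), 827–844.

Sherstov, A. A., Storozhenko, A. A., & Wu, P. (2021). An optimal separation of randomized and quantum query complexity. *Proceedings of STOC*. arXiv:2008.10223.

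Stein, E. M. (1970). *Topics in harmonic analysis related to the Littlewood–Paley theory*. Princeton University Press.

Tal, A. (2020). Towards optimal separations between quantum and randomized query complexities. *Proceedings of FOCS*. arXiv:1912.12561.

Tan, Y. S., Agarwal, A., & Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *Proceedings of AISTATS*. arXiv:2110.09626.

Wonham, W. M. (1964). Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM Journal on Control*, *2*(3), 347–369.

## Appendix A Proofs

### A.1 Preliminaries

Replacing $h$ by $h-\mathbb Eh$ shifts each observation by a constant. This preserves the optimal filters and both classes of approximations, so we assume $\mathbb Eh=0$. Constants $c$ and $C$ may change between lines.

We have $x_n^*\to x^*$ in $\mathcal L^2$. Indeed, $x_n^*$ is the projection of $x^*$ on the functions of $y_{1:n}$. Bounded continuous functions of finitely many $Y_s$ are dense, and each is approximated by replacing $s$ with $\lfloor ns\rfloor/n$.

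Let $P$ be the law of $Y$ and let $Q$ be Wiener measure. Their $\mathcal L^2$-norms are $\|\cdot\|_P$ and $\|\cdot\|_Q$. We use three facts about the Wiener chaoses $\mathcal H_k$ (Nualart, 2006, Sec. 1.1):

- The space $\mathcal L^2(Q)$ is their orthogonal sum.
- The closure of $\mathcal P_K$ in $\mathcal L^2(Q)$ is $\mathcal C_K=\mathcal H_0\oplus\dots\oplus\mathcal H_K$.
- Products of increments over $k$ disjoint intervals span a dense subspace of $\mathcal H_k$.

**Lemma 2** (Change of measure). *Let Assumption 1 hold and put $\kappa=\exp(-\mathbb E|h|^2/2)$. Then $P\ll Q$ and $P\ge\kappa Q$. There are constants $C_K$ such that $\|g\|_P\le C_K\|g\|_Q$ for all $g\in\mathcal C_K$. If $|h|\le H$, one may take $C_K=e^{H\sqrt K}$.*

*Proof.* Absolute continuity follows from the Cameron–Martin theorem, applied conditionally on $h$. On $\sigma(y_{1:n})$ the density of $P$ with respect to $Q$ is

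$$
Z(y)=\mathbb E\,\ell(a,y),\qquad \ell(a,y)=\exp(a'y-|a|^2/2),
$$

where $y$ is held fixed in the expectation. Since $\mathbb Ea=0$, Jensen's inequality gives $Z\ge\kappa$. Taking $n=2^j$ and applying the monotone class theorem gives $P\ge\kappa Q$.

A member of $\mathcal P_K$ is a polynomial $g$ in finitely many normalized increments. These are $\mathrm N(0,I)$ under $Q$. Under $P$ and given $h$, they are $\mathrm N(b,I)$ with $|b|\le|h|$. The Hermite expansion gives $\|b'\nabla g\|_Q\le|b|\sqrt K\|g\|_Q$. Taylor's formula then yields

$$
\|g(\cdot+b)\|_Q\le\sum_{i=0}^K\frac{(|h|\sqrt K)^i}{i!}\,\|g\|_Q .
$$

Square this and average over $h$. The bound extends to $\mathcal C_K$ by Fatou's lemma. □

It follows that $d_K=\inf_{g\in\mathcal C_K}\|x^*-g\|_P$.

### A.2 Proof of Lemma 1

We first work on $\{-1,1\}^n$ with the uniform law. A subcube of *width* $j$ is obtained by fixing $j$ coordinates. Let $G$ be a sum of $B$ functions, each constant on the cells of a partition into at most $N$ subcubes. Put

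$$
\widehat G(S)=\mathbb E[G(\sigma)\sigma^S],\qquad \Lambda_k(G)=\sum_{|S|=k}|\widehat G(S)| .
$$

*Step 1: all cells have width at most $D$.* For $|S|=k$, let $\partial_SG$ be the average of $\sigma^SG(\sigma)$ over the coordinates in $S$. Then

$$
\mathbb E\,\partial_SG=\widehat G(S),\qquad \|\partial_SG\|_2^2=\sum_{U\supseteq S}\widehat G(U)^2 .
$$

Since $G$ has degree at most $D$, we have $\sum_{|S|=k}\|\partial_SG\|_2^2\le D^k\|G\|_2^2$.

For a cell $A$, the function $\partial_S1_A$ vanishes unless $A$ fixes every coordinate in $S$. In that case it is nonzero with probability $2^k\Pr(A)$. Each cell fixes at most $D^k$ such sets $S$, and the probabilities of all cells sum to $B$. Hence

$$
\sum_{|S|=k}\Pr(\partial_SG\ne0)\le2^kD^kB .
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\Lambda_k(G)\le\sum_{|S|=k}\|\partial_SG\|_2\Pr(\partial_SG\ne0)^{1/2}\le2^{k/2}D^k\sqrt B\,\|G\|_2 . \tag{5}
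$$

*Step 2: arbitrary widths.* Wide cells cannot simply be discarded, because their values may be large. We remove them by a random restriction, a standard device (O'Donnell, 2014, Ch. 4). Independently leave each coordinate free with probability $1/2$, and otherwise fix it to a uniform sign. Let $G_\rho$ be the resulting function of the free coordinates.

Given a set of free coordinates that contains $S$, the mean of $\widehat G_\rho(S)$ is $\widehat G(S)$. Therefore

$$
\Lambda_k(G)\le2^k\,\mathbb E\Lambda_k(G_\rho),\qquad \mathbb E\|G_\rho\|_2^2=\|G\|_2^2 .
$$

A cell of width $j$ meets the restricted cube with probability $(3/4)^j$. Take $D=\lceil\log_{4/3}(Nn^k)\rceil$, and let $E$ be the event that some cell of width greater than $D$ meets it. Then $\Pr(E)\le Bn^{-k}$.

Outside $E$, inequality (5) applies to $G_\rho$. On $E$, Parseval's identity gives $\Lambda_k(G_\rho)\le n^{k/2}\|G_\rho\|_2$. Thus

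$$
\Lambda_k(G)\le2^k\Big(2^{k/2}D^k\sqrt B+n^{k/2}\Pr(E)^{1/2}\Big)\|G\|_2\le C_k\sqrt B\,\log^k(nN)\,\|G\|_2 . \tag{6}
$$

*Step 3: Gaussian observations.* Write $y_t=\sigma_t|y_t|$ and condition on the absolute values. The signs are then uniform, and every product set becomes a subcube or the empty set. So $f$ becomes a function $G$ to which (6) applies. With $M=\max_t|y_t|$,

$$
\sum_{|S|=k}\big|\mathbb E[f(y)y^S]\big|\le\mathbb E\big[M^k\Lambda_k(G)\big]\le C_k\sqrt B\,\log^k(nN)\,(\mathbb EM^{2k})^{1/2}\,\|f\|_2 .
$$

The lemma follows from $\mathbb EM^{2k}\le C_k(\log n)^k$. □

### A.3 Proof of Theorem 1

*Proof of Part (a).* We may assume that the lower limit is finite, and pass to a subsequence that attains it. Write $\widehat x_n=\widehat f_n(y_{1:n})$. Then $\mathbb E\|\widehat f_n\|_P^2$ is bounded, and by Lemma 2 so is $\mathbb E\|\widehat f_n\|_Q^2$.

Let $\bar f_n$ be the average of $\widehat f_n$ over the draws. By Jensen's inequality,

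$$
\|x_n^*-\bar f_n\|_P\le\|x_n^*-\widehat x_n\|_2 .
$$

Along a further subsequence, $\bar f_n$ converges weakly in $\mathcal L^2(P)$ to some $g$. Since $P\ge\kappa Q$, it also converges weakly to $g$ in $\mathcal L^2(Q)$.

Fix $k>K$, and let $\psi$ be a product of increments of $Y$ over $k$ disjoint intervals. Rounding the endpoints down to multiples of $1/n$ gives $\psi_n\to\psi$ in $\mathcal L^2(Q)$, where

$$
\psi_n=\prod_{i=1}^k\Big(n^{-1/2}\sum_{t\in I_i}y_t\Big) \tag{7}
$$

for disjoint index sets $I_1,\dots,I_k$. Put $\eta_n=\log^2(nN_n)\log n/n$. Applying Lemma 1 to each realization of $\widehat f_n$ gives

$$
\big|\mathbb E_Q[\bar f_n\psi_n]\big|\le C_k\,(B_n\eta_n^k)^{1/2}\;\mathbb E\|\widehat f_n\|_Q . \tag{8}
$$

Condition (3) implies $\eta_n\to0$ and hence $B_n\eta_n^k\to0$. So $\mathbb E_Q[g\psi]=0$.

Thus $g$ is orthogonal to every $\mathcal H_k$ with $k>K$, which means that $g\in\mathcal C_K$. Weak lower semicontinuity of the norm gives

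$$
\liminf_n\|x_n^*-\bar f_n\|_P\ge\|x^*-g\|_P\ge d_K . \qquad\square
$$

*Proof of Part (b).* Choose a polynomial $g(Y_{s_1},\dots,Y_{s_m})$ of degree at most $K$ whose distance to $x^*$ is at most $d_K+\delta/3$.

For an integer $L\ge1$, let $q$ round toward zero to a multiple of $1/L$ and clip the result to $[-L,L]$. This step function takes $2L^2+1$ values. The difference $r(y)=q(y)-y$ is odd and satisfies $|r(y)|\le(1+y^2)/L$. Define

$$
\widetilde Y_s=n^{-1/2}\sum_{t\le ns}q(y_t).
$$

The function $\bar r(u)=\mathbb E\,r(u+\varepsilon_1)$ satisfies $\bar r(0)=0$ and

$$
|\bar r'(u)|=\big|\mathbb E[\varepsilon_1r(u+\varepsilon_1)]\big|\le C(1+u^2)/L .
$$

Both $\max_t|a_t|$ and $n^{-1/2}\sum_t|a_t|$ are at most $|h|$. Given $h$, the mean of $n^{-1/2}\sum_{t\le ns}r(y_t)$ is therefore at most $C|h|(1+|h|^2)/L$ in absolute value. The summands are conditionally independent. For $p\ge2$, the Marcinkiewicz–Zygmund inequality bounds the conditional $\mathcal L^p$-norm of the centered sum by $C_p(1+|h|^2)/L$. Assumption 1 now gives

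$$
\limsup_n\|\widetilde Y_s-Y_s\|_p\le C_p/L .
$$

By Hölder's inequality we can fix $L$ so that

$$
\limsup_n\big\|x_n^*-g(\widetilde Y_{s_1},\dots,\widetilde Y_{s_m})\big\|_2\le d_K+2\delta/3 .
$$

Let the function space consist of the polynomials of degree at most $K$ in $\widetilde Y_{s_1},\dots,\widetilde Y_{s_m}$ whose coefficients lie in a fixed compact box containing those of $g$. After expansion, each monomial involves at most $K$ of the variables $q(y_t)$. For $n\ge K$, grouping the monomials by sets of $K$ coordinates gives at most $n^K$ trees, each with at most $(2L^2+1)^K$ leaves.

The empirical and population squared losses are quadratic in finitely many bounded coefficients. They differ through sample means whose summands have variances bounded uniformly in $n$. The expected supremum of their absolute difference is thus at most $C/\sqrt N$. The least squares filter consequently satisfies

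$$
\|x_n^*-\widehat x_n\|_2^2\le\big\|x_n^*-g(\widetilde Y_{s_1},\dots,\widetilde Y_{s_m})\big\|_2^2+2C/\sqrt N .
$$

It remains to take $N\ge(2L^2+1)^K$ sufficiently large. □

### A.4 Proof of Theorem 2

After rescaling $x$, we may assume $|x|\le1$ and $|h|\le H$ with $H\ge1$. We begin with a one-dimensional statement.

**Lemma 3** (Approximation along a line). *Let $\nu$ be a probability law for $(x,\alpha)$ on $[-1,1]\times[-H,H]$. Put*

$$
U(z)=\int xe^{\alpha z}d\nu,\qquad V(z)=\int e^{\alpha z}d\nu,\qquad r=U/V .
$$

*Let $\delta_K(r)$ be the distance in $\mathcal L^2(\mathrm N(0,1))$ from $r$ to the polynomials of degree at most $K$. If $r$ is not constant, then $\delta_K(r)\ge ce^{-C\sqrt K}$ for all $K$, where $c,C>0$ depend on $\nu$.*

*Proof. Step 1: $r$ has a pole.* Let $[\alpha_-,\alpha_+]$ be the convex hull of the support of $\alpha$. It has positive length because $r$ is not constant. The Titchmarsh–Cartwright theorem states that $V$ has $(\alpha_+-\alpha_-)R/\pi+o(R)$ zeros in $|z|\le R$ (Levin, 1996, Lecture 17). By Jensen's formula, the mean of $\log|V|$ on $|z|=R$ is also $(\alpha_+-\alpha_-)R/\pi+o(R)$.

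Put $\varphi(z)=\max(\alpha_-\operatorname{Re}z,\ \alpha_+\operatorname{Re}z)$. Its mean on the same circle is $(\alpha_+-\alpha_-)R/\pi$. Since $|U|$ and $|V|$ are at most $e^\varphi$, we have

$$
\log^+|r|\le\varphi-\log|V| .
$$

So the circular mean of $\log^+|r|$ is $o(R)$.

If $r$ were entire, subharmonicity would give $\max_{|z|\le R/2}\log^+|r|=o(R)$. Then $r$ would have exponential type zero, with $|r|\le1$ on the real line. Bernstein's inequality would force $r'=0$, a contradiction. Hence $r$ has a pole $z_0$.

*Step 2: growth of the approximating polynomial.* Let $p$ attain $\delta_K(r)$. It is an orthogonal projection of $r$, so its Gaussian $\mathcal L^2$-norm is at most one. The Hermite polynomials satisfy

$$
\mathrm{He}_j(z)=\sum_{i=0}^j\binom ji z^i\,\mathrm{He}_{j-i}(0),\qquad |\mathrm{He}_j(0)|\le\sqrt{j!}\,.
$$

These give $|\mathrm{He}_j(z)|\le\sqrt{j!}\,e^{|z|\sqrt j}$, and hence $|p(z)|\le\sqrt{K+1}\,e^{|z|\sqrt K}$.

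*Step 3: comparison at the pole.* Expansion in Legendre polynomials gives a constant $A\ge1$, depending only on $z_0$, such that every polynomial $F$ of degree at most $m$ satisfies

$$
|F(z_0)|\le A^{m+1}\|F\|_{\mathcal L^2[-1,1]} .
$$

Put $\rho=\max(1,|z_0|)$ and $R=2A\rho$. Let $\omega$ be the monic polynomial whose zeros are the poles of $r$ in $|z|\le R$, with multiplicity.

The function $G=\omega\,(r-p)$ is analytic on this closed disc. Its value $G(z_0)$ is nonzero and does not depend on $p$. Moreover,

$$
\|G\|_{\mathcal L^2[-1,1]}\le C\delta_K(r),\qquad \max_{|z|\le R}|G|\le M:=Ce^{(R+1)\sqrt K}.
$$

By Cauchy's estimates, the Taylor polynomial of $G$ of degree $m$ at zero differs from $G$ by at most $2M(2A)^{-m-1}$ on $|z|\le\rho$. Applying the Legendre bound to this polynomial gives

$$
|G(z_0)|\le CA^{m+1}\delta_K(r)+5M\,2^{-m-1}.
$$

Some $m\le C(1+\sqrt K)$ makes the last term at most $|G(z_0)|/2$. The lemma follows. □

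*Proof of the lower bound.* Let $e_1,e_2,\dots$ be the Haar basis of $\mathcal L^2[0,1]$ and put $u_i=\int e_i\,dY$. These variables determine $Y$ and are IID standard normal under $Q$.

Fix $i$, and write $v=(u_j)_{j\ne i}$ and $\alpha=\int_0^1 h_se_i(s)\,ds$. In the model, $u_i-\alpha$ is standard normal and independent of $(x,\alpha,v)$. Bayes' formula therefore gives $x^*=r_v(u_i)$, with $r_v$ as in Lemma 3. Here $\nu$ is the conditional law of $(x,\alpha)$ given $v$, reweighted by $e^{-\alpha^2/2}$. The identity also holds $Q$-almost surely, by Lemma 2.

If $r_v$ were almost surely constant for every $i$, Kolmogorov's zero–one law would make $x^*$ constant. So for some $i$ it is non-constant with positive $Q$-probability. By Lemma 3, there is then an integer $J$ such that the set

$$
\big\{v:\ \delta_K(r_v)\ge J^{-1}e^{-J\sqrt K}\ \text{for all } K\big\}
$$

has positive $Q$-probability. For fixed $v$, each member of $\mathcal P_K$ is a polynomial of degree at most $K$ in $u_i$. Hence

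$$
d_K^2\ge\kappa\,\mathbb E_Q\,\delta_K(r_v)^2\ge c\,e^{-2J\sqrt K}. \qquad\square
$$

*Proof of the upper bound.* We approximate $x_n^*=f(y_{1:n})$ with constants that do not depend on $n$. Under $Q$, write $f=\sum_jf_j$ for its decomposition by Hermite degree.

*Step 1: decay under $Q$.* We have $f(y)=\mathbb E[x\,\ell(a,y)]/Z(y)$. By differentiating the logarithm of the posterior moment generating function, $\nabla^kf(y)$ is the posterior joint cumulant tensor of $x$ and $k$ copies of $a$.

In the moment–cumulant formula, each tensor product of moments has Euclidean norm at most $H^k$. The absolute values of the coefficients sum to at most the number of ordered partitions of $k+1$ elements. That number is at most $(k+1)^{k+1}\le(4k)^k$. Therefore

$$
\sum_{j\ge k}\frac{j!}{(j-k)!}\,\|f_j\|_Q^2=\mathbb E_Q|\nabla^kf|^2\le(4Hk)^{2k}.
$$

For $j>J\ge2k$, the factorial ratio is at least $(J/2)^k$. Take $k=\lfloor c_0\sqrt J\rfloor$ with $c_0=(4\sqrt2\,eH)^{-1}$. This gives

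$$
\Big\|\sum_{j>J}f_j\Big\|_Q\le e^{1-c_0\sqrt J},\qquad J\ge1. \tag{9}
$$

The case $k=0$ follows from $|f|\le1$.

*Step 2: a smooth cutoff.* Bound (9) alone does not control the error under $P$. Let $\mathsf L$ multiply Hermite components of degree $j$ by $j$, so that $e^{-\tau\mathsf L}$ is the Ornstein–Uhlenbeck semigroup. Analyticity of symmetric Markov semigroups (Stein, 1970, Ch. III) gives

$$
\|\tau\mathsf Le^{-\tau\mathsf L}\|_{\mathcal L^8(Q)\to\mathcal L^8(Q)}\le C_1\qquad\text{for all }\tau>0,
$$

with a universal constant $C_1$.

Let $A\ge1$ be a constant to be chosen and let $k\ge1$ be an integer. Put $c_1=e^{-A-1}/A^2$ and $\tau=c_1/k$. Define

$$
g=\sum_{i=0}^k\frac{(\tau\mathsf L)^ie^{-\tau\mathsf L}}{i!}f=\sum_j\chi_jf_j,\qquad \chi_j=\Pr\big(\mathrm{Poisson}(\tau j)\le k\big).
$$

For $i\ge1$, we have $(\tau\mathsf L)^ie^{-\tau\mathsf L}=i^i\big((\tau/i)\mathsf Le^{-\tau\mathsf L/i}\big)^i$. The $i$-th term of the first sum therefore has $\mathcal L^8(Q)$-norm at most $(eC_1)^i$. It follows that $\|f-g\|_{\mathcal L^8(Q)}\le C_2^k$ for a universal constant $C_2$.

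For $j\le A^2k^2$, we have $1-\chi_j\le(\tau j)^k/k!\le e^{-Ak}$. Together with (9), this gives $\|f-g\|_Q\le4e^{-c_0Ak}$. By Hölder's inequality,

$$
\|f-g\|_{\mathcal L^4(Q)}\le\big(4e^{-c_0Ak}\big)^{1/3}C_2^{2k/3}\le2e^{-k},
$$

once $A$ is fixed sufficiently large in terms of $H$. Since $\|Z\|_Q\le e^{H^2/2}$, the Cauchy–Schwarz inequality yields

$$
\|f-g\|_P\le2e^{H^2/4}e^{-k}. \tag{10}
$$

*Step 3: truncation.* Take $k=\lfloor c_1\sqrt K/(2H+4)\rfloor$. We may assume $k\ge1$, since $d_K\le1$ covers the remaining values of $K$. Markov's inequality gives $\chi_j\le2^ke^{-\tau j/2}$. For $j>K$ we have $\tau j/2\ge(H+2)\sqrt j$, and Lemma 2 gives $\|f_j\|_P\le e^{H\sqrt j}$. Since $\sqrt K\ge2k$,

$$
\Big\|\sum_{j>K}\chi_jf_j\Big\|_P\le2^k\sum_{j>K}e^{-2\sqrt j}\le C\,2^ke^{-\sqrt K}\le Ce^{-k}.
$$

With (10), this shows that the polynomial $\sum_{j\le K}\chi_jf_j\in\mathcal P_K$ is within $Ce^{-c\sqrt K}$ of $x_n^*$ in $\mathcal L^2(P)$. Let $n\to\infty$. □

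### A.5 Proof of Corollary 2

For small $\epsilon$, Theorem 2 gives an integer $K\ge c\log^2(1/\epsilon)$ with $d_K>\epsilon$. The sequence $B_n=\lfloor n^{(1-2\gamma)K}\rfloor$ satisfies (3). By Theorem 1(a), $B_n(\epsilon)>B_n$ for all large $n$.

Theorem 2 also gives an integer $K\le C\log^2(1/\epsilon)$ with $d_K\le\epsilon/3$. Theorem 1(b), with $\delta=\epsilon/3$, then gives the upper bound in (4).

For the particle filter we use the standard importance sampling argument (Agapiou, Papaspiliopoulos, Sanz-Alonso, & Stuart, 2017). As before, assume $|x|\le1$ and $|h|\le H$. Draw $N_p$ independent state paths, with weights $\ell(a^{(i)},y)$. Both the paths and the weights can be updated recursively.

Let $\widehat U$ and $\widehat Z$ be the sample means of $x^{(i)}\ell(a^{(i)},y)$ and $\ell(a^{(i)},y)$. The estimate $\widetilde x=\widehat U/\widehat Z$ satisfies $|\widetilde x|\le1$ and

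$$
\widetilde x-x_n^*=\frac{(\widehat U-x_n^*Z)+\widetilde x\,(Z-\widehat Z)}{Z}.
$$

Given $y$, its mean squared error is at most $4\,\mathbb E[\ell(a,y)^2]/(N_pZ^2)$. Integrate against $Z\,dQ$, using $Z\ge\kappa$ and $\mathbb E_Q\ell(a,y)^2=e^{|a|^2}$. This gives

$$
\|\widetilde x-x_n^*\|_2^2\le\frac{4e^{H^2}}{\kappa N_p}. \qquad\square
$$

### A.6 Proof of Proposition 1

Write $x^\circ=\mathbb E[x\mid Y_s,\ s\le1]$. As in Appendix A.1, $\mathbb E[x\mid y_t,\ t\le n]\to x^\circ$ in $\mathcal L^2$.

Condition on $\mathcal Y_0$. The pair $(x,h)$ remains bounded and independent of the noise on $[0,1]$, so we obtain a model of the form in Section 2.1. Its continuous-time filter is $x^\circ$. Denote its polynomial errors by $d_K(\mathcal Y_0)$. They are measurable, since the infimum may be restricted to rational times and coefficients.

Fixing the observations $y_t$ with $t\le0$ turns each tree into a tree in $y_{1:n}$ with no more leaves. Under (3), Theorem 1(a) and Fatou's lemma therefore give

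$$
\liminf_n\|x^\circ-\widehat x_n\|_2^2\ge\mathbb E\,d_K(\mathcal Y_0)^2 .
$$

By assumption, the conditional model satisfies the hypotheses of Theorem 2 with positive probability. Hence, for some integer $J$, the event that $d_K(\mathcal Y_0)\ge J^{-1}e^{-J\sqrt K}$ for all $K$ has positive probability. The right-hand side is thus at least $ce^{-2J\sqrt K}$, and the first paragraph of Appendix A.5 applies. □

### A.7 Proof of Proposition 2

Let $T$ be a tree with at most $N$ leaves and let $\psi_n$ be as in (7). Work under $Q$, condition on the absolute values of the observations, and put $M=\max_t|y_t|$. The leaves of $T$ become subcubes.

Let $m_i$ be $n^{-1/2}$ times the sum of those $y_t$, $t\in I_i$, whose signs are fixed by the realized leaf. The other signs are independent and uniform on that leaf. So the conditional mean of $\psi_n$ on the leaf is $\prod_im_i$.

For real $\theta$, tilt the law of each sign in $I_i$ by the factor $e^{\theta y_t}/\cosh(\theta y_t)$. The tilted probabilities of the leaves still sum to one. Let $E$ be the event that the realized leaf has width at most $D=\log_2(Nn^k)$. Since $\cosh u\le e^{u^2/2}$, we obtain

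$$
\mathbb E\big[1_E\,e^{\theta\sqrt n\,m_i}\big]\le e^{\theta^2DM^2/2}\qquad\text{for all }\theta .
$$

This gives $\mathbb E[1_E|m_i|^k]\le C_k(DM^2/n)^{k/2}$. The complement of $E$ has probability at most $N2^{-D}=n^{-k}$, and $|m_i|\le\sqrt n\,M$ always holds. Hölder's inequality and averaging over the absolute values now yield

$$
\big|\mathbb E_Q[T\psi_n]\big|\le C_k\left(\frac{\log(nN)\,\log n}{n}\right)^{k/2}\sup|T| .
$$

Summing over the trees bounds the left-hand side of (8) by $Cn^\beta(n^{\gamma-1}\log n)^{k/2}$. This tends to zero for every $k>K$. The rest of the proof of Theorem 1(a) is unchanged. □
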